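\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Vbar}{\overline{\mathbf{V}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf A Short Proof of the Convergence Rate Theorem \\[2mm] for Parameter-Expanded ECME \\[2mm] in Logistic Regression}
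\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The P\'olya-Gamma EM algorithm is a stable but often slow way of fitting a logistic regression. Henderson and Ouyang accelerate it by multiplying each EM update by the scalar that maximizes the likelihood. Their main theorem gives the Jacobian of this parameter-expanded ECME iteration and states that its local rate of convergence is no worse than that of EM. We give a short, self-contained proof of the whole theorem. Averaging the information matrix along a segment shows that the error after rescaling is exactly a projection of the error after the EM step. The Jacobian can be read off from this identity without implicit differentiation, and the comparison of rates reduces to one Rayleigh quotient. The latter step replaces an invalid matrix ordering in the original proof. The same argument determines when the improvement is strict, and it covers the generalized algorithm with a ridge penalty.
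\end{abstract}

\section{Introduction} \label{sec:intro}

Maximum likelihood estimates in logistic regression must usually be found by iteration, and methods that cannot decrease the likelihood are valued for their stability. One such method is the weighted least-squares iteration of \citet{jaakkola2000}, which is also the EM algorithm for the P\'olya-Gamma augmentation \citep{polson2013, scott2013}. Because this iteration can be slow, \citet{henderson2023} follow each EM step with an exact maximization of the likelihood over all scalar multiples of the update. The result is a parameter-expanded ECME (PX-ECME) algorithm in the sense of \citet{lewandowski2010}. Theorem 1 of \citet{henderson2023} computes the Jacobian of this algorithm at its limit and states that the largest eigenvalue is at most that of the EM Jacobian.

Rates of EM-type algorithms have been studied through their Jacobians since \citet{dempster1977}, and \citet{durante2019} treat the P\'olya-Gamma case. General rate matrices for algorithms with conditional maximization steps were derived by \citet{meng1994} for ECM and by \citet{liu1994} for ECME, by differentiating the conditions that define the constrained steps. \citet{he2010} show through examples that the gain from ECME depends on how the subspace being searched is aligned with the slow directions of EM. For parameter-expanded EM, \citet{liu1998} prove that convergence is no slower than for the parent algorithm, but there the extra parameter maximizes the Q-function rather than the likelihood. The only proof we know of the PX-ECME theorem itself is the original one. It quotes the EM Jacobian, computes the gradient of the optimal scalar with the implicit function theorem, and ends with a semidefinite ordering of two matrices. This ordering can fail, although the theorem is true.

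Our aim is to prove the theorem without any of these steps. We write the score as an averaged information matrix times the current error. Both halves of an iteration then become linear equations, and solving them gives an exact expression for the new error from which both Jacobians can be read off. The optimal scalar is never differentiated, and no result from the convergence theory of EM or ECME is used. Beyond elementary calculus, we need only the fact that a Rayleigh quotient is a weighted average of eigenvalues.

The devices we combine are well established. Averaged Hessians are standard in the analysis of iterative methods \citep{ortega1970}, and \citet{hero1995} use them for EM-type algorithms. Reading a derivative off a continuous factor is Carath\'eodory's approach to differentiation \citep{acosta1994}. For a quadratic objective, it is classical that exact optimization over a subspace projects the error orthogonally in the inner product of the Hessian \citep{xu1992}, and projections of this kind also underlie the ECM and ECME rate matrices. \citet{khare2011} make an analogous spectral comparison for data augmentation samplers.

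Section \ref{sec:review} defines the two algorithms and verifies the two properties of the EM update that we need. Section \ref{sec:rate} states the theorem, compares our proof with the original, and describes the size of the improvement. Section \ref{sec:general} treats the generalized algorithm, and Section \ref{sec:disc} contains closing remarks. The theorem is proved in Appendix \ref{app:theorem}, and the two supplementary propositions are proved in Appendix \ref{app:props}.

\section{Review of EM and PX-ECME for Logistic Regression} \label{sec:review}

For $i = 1, \ldots, n$, let $y_{i}$ count the successes in $m_{i}$ trials, let $\bx_{i} \in \mathbb{R}^{p}$ be a covariate vector, and let $s_{i} \geq 0$ be a weight. Up to a constant, the weighted log-likelihood is
\begin{equation*}
\ell(\bbeta) = \sum_{i=1}^{n} s_{i}\Big[ y_{i}\bx_{i}^{T}\bbeta - m_{i}\log\{ 1 + \exp(\bx_{i}^{T}\bbeta) \} \Big].
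\end{equation*}
Let $\bX$ have rows $\bx_{i}^{T}$, let $\bS = \diag\{s_{i}\}$, and let $\bu$ have components $y_{i} - m_{i}/2$. Define the continuous functions
\begin{equation*}
\pi(t) = \frac{1}{1 + e^{-t}}, \qquad w(t) = \frac{\tanh(t/2)}{2t} = \frac{\pi(t) - \pi(0)}{t}, \qquad w(0) = \pi'(0) = \frac{1}{4},
\end{equation*}
and the matrices
\begin{align*}
\bV(\bbeta) &= \bX^{T}\bS\mathbf{R}(\bbeta)\bX, & \mathbf{R}(\bbeta) &= \diag\{ m_{i}\pi'(\bx_{i}^{T}\bbeta) \}, \\
\bE(\bbeta) &= \bX^{T}\bS\mathbf{W}(\bbeta)\bX, & \mathbf{W}(\bbeta) &= \diag\{ m_{i}w(\bx_{i}^{T}\bbeta) \}.
\end{align*}
Here $\pi' = \pi(1 - \pi)$, and $\bV(\bbeta) = -\nabla^{2}\ell(\bbeta)$ is the information matrix. With no penalty, the EM and PX-ECME algorithms iterate the mappings
\begin{equation*}
G_{EM}(\bbeta) = \bE(\bbeta)^{-1}\bX^{T}\bS\bu, \qquad G_{PX}(\bbeta) = h\{ G_{EM}(\bbeta) \}\,G_{EM}(\bbeta),
\end{equation*}
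where $h(\bb) = \argmax_{\rho \in \mathbb{R}} \ell(\rho\bb)$. The EM update is defined exactly when $\sum_{i} s_{i}m_{i}\bx_{i}\bx_{i}^{T}$ is nonsingular, which we assume throughout.

Both properties that we need come from the fact that $w(t)$ is the slope of a chord of $\pi$. First, $\pi(t) = 1/2 + tw(t)$, so the score $\nabla\ell(\bbeta) = \sum_{i} s_{i}\{ y_{i} - m_{i}\pi(\bx_{i}^{T}\bbeta) \}\bx_{i}$ equals $\bX^{T}\bS\bu - \bE(\bbeta)\bbeta$. Hence
\begin{equation}
G_{EM}(\bbeta) = \bbeta + \bE(\bbeta)^{-1}\nabla\ell(\bbeta).
\label{eq:gradient_form}
\end{equation}
Second, $w(t)$ is the average of $\pi'$ between $0$ and $t$, and $\pi'(t) = 1/\{4\cosh^{2}(t/2)\}$ decreases in $|t|$. Hence $0 < \pi' \leq w$ and, in the semidefinite order,
\begin{equation}
\mathbf{0} \prec \bV(\bbeta) \preceq \bE(\bbeta).
\label{eq:order}
\end{equation}
Formula (\ref{eq:gradient_form}) and the inequality $\pi' \leq w$ are also noted by \citet{henderson2023}.

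By (\ref{eq:order}), $\ell$ is strictly concave, so the score has at most one zero. Any convergence point $\bbeta^{*}$ of either algorithm is that zero. For EM this is immediate from (\ref{eq:gradient_form}). For PX-ECME, the choice of the scalar makes $\nabla\ell(\bbeta^{(t+1)})$ orthogonal to every multiple of $G_{EM}(\bbeta^{(t)})$, including $G_{EM}(\bbeta^{(t)}) - \bbeta^{(t+1)}$, and in the limit (\ref{eq:gradient_form}) gives $\nabla\ell(\bbeta^{*})^{T}\bE(\bbeta^{*})^{-1}\nabla\ell(\bbeta^{*}) = 0$.

\section{Rate of Convergence of PX-ECME} \label{sec:rate}

\subsection{The Jacobian and the Comparison with EM} \label{ss:theorem}

Let $\bbeta^{*}$ be the convergence point, so that $\nabla\ell(\bbeta^{*}) = \mathbf{0}$, and abbreviate
\begin{equation*}
\bE = \bE(\bbeta^{*}), \qquad \bV = \bV(\bbeta^{*}), \qquad c = (\bbeta^{*})^{T}\bV\bbeta^{*}.
\end{equation*}
The following is Theorem 1 of \citet{henderson2023}. We have added to its conclusion that the Jacobians exist and that their eigenvalues lie in $[0,1)$, so that each largest eigenvalue is also a spectral radius.

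\begin{theorem} \label{thm:rate}
Suppose that there is no penalty and that $\bbeta^{*} \neq \mathbf{0}$. Then $G_{PX}$ is well defined near $\bbeta^{*}$, and $G_{EM}$ and $G_{PX}$ are differentiable at $\bbeta^{*}$, with Jacobians $\bJ_{EM} = \bI_{p} - \bE^{-1}\bV$ and
\begin{equation}
\bJ_{PX} = \bJ_{EM} - c^{-1}\bbeta^{*}(\bbeta^{*})^{T}\bV\big( \bV^{-1} - \bE^{-1} \big)\bV^{T}.
\label{eq:jacobian}
\end{equation}
All eigenvalues of $\bJ_{PX}$ and $\bJ_{EM}$ are real and lie in $[0,1)$, and the largest ones satisfy $r_{PX} \leq r_{EM}$.
\end{theorem}

The idea of the proof is easiest to see for a quadratic log-likelihood. The best point on a line is then the point nearest to $\bbeta^{*}$ in the norm defined by the information matrix, so rescaling removes the component of the error along that line. For the logistic likelihood this remains exactly true, provided that the information matrix is averaged over the segment joining $\bbeta^{*}$ to the rescaled point. In the limit, $\bJ_{PX}$ is therefore $\bJ_{EM}$ followed by an orthogonal projection, in an inner product for which $\bJ_{EM}$ is self-adjoint. Appendix \ref{app:theorem} gives the details.

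\subsection{Connection to the Original Proof} \label{ss:original}

Most of the original proof is spent computing $\nabla h$ from the partial derivatives of the equation defining $h$, and carrying it through the product and chain rules. In our proof, the identity (\ref{eq:px_error}) takes the place of this calculation.

The original proof then argues that
\begin{equation*}
\bJ_{EM} - \bJ_{PX} = c^{-1}\bbeta^{*}(\bbeta^{*})^{T}\bM, \qquad \textrm{where } \bM = \bV - \bV\bE^{-1}\bV,
\end{equation*}
is symmetric and positive definite because it is a product of such matrices, and concludes that $\bI_{p} - \bJ_{PX} \succeq \bI_{p} - \bJ_{EM}$. However, this product need not be symmetric, and its quadratic form can be negative. For example, take $\bX = \bS = \bI_{2}$, $(m_{1}, m_{2}) = (3,4)$ and $(y_{1}, y_{2}) = (2,3)$. Then
\begin{equation*}
\bbeta^{*} = (\log 2, \log 3)^{T}, \qquad \bV = \diag\{ 2/3, 3/4 \}, \qquad \bE^{-1} = \diag\{ \log 4, \log 3 \},
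\end{equation*}
and $\bM \approx \diag\{ 0.0505, 0.1320 \}$. For $\bz = (2,-1)^{T}$ we have $\bz^{T}\bbeta^{*} = \log(4/3) > 0$ and $(\bbeta^{*})^{T}\bM\bz \approx -0.075$, so that $\bz^{T}(\bJ_{EM} - \bJ_{PX})\bz < 0$. Our proof does not need a sign for the rank-one term, because that term drops out when it is paired with an eigenvector of $\bJ_{PX}$ whose eigenvalue is nonzero.

\subsection{The Size of the Improvement} \label{ss:size}

The same reasoning identifies $r_{PX}$ exactly. When $p = 1$, formula (\ref{eq:jacobian}) gives $r_{PX} = 0$. For larger $p$ we have the following instance of Cauchy interlacing, which makes the observation of \citet{he2010} precise for this algorithm.

\begin{proposition} \label{prop:size}
In the setting of Theorem \ref{thm:rate}, let $p \geq 2$ and let $\lambda_{1} \geq \cdots \geq \lambda_{p}$ be the eigenvalues of $\bJ_{EM}$. Then
\begin{equation}
r_{PX} = \max\Big\{ \frac{\bz^{T}\bV\bJ_{EM}\bz}{\bz^{T}\bV\bz} : \bz \in \mathbb{R}^{p} \setminus \{\mathbf{0}\}, \ (\bbeta^{*})^{T}\bV\bz = 0 \Big\} \geq \lambda_{2}.
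\label{eq:exact_rate}
\end{equation}
Moreover, $r_{PX} = r_{EM}$ if and only if $(\bbeta^{*})^{T}\bV\bz = 0$ for some eigenvector $\bz$ of $\bJ_{EM}$ with eigenvalue $\lambda_{1}$.
\end{proposition}

\section{Rate of Convergence of Generalized PX-ECME} \label{sec:general}

\citet{henderson2023} also propose a generalized algorithm, in which a quadratic term with a symmetric positive semidefinite matrix $\bH$ is added to make the M-step cheaper. Suppose that $\bH = \bH(\bbeta)$ is a function of the current iterate, and that the objective is $\ell_{\eta}(\bbeta) = \ell(\bbeta) - \frac{\eta}{2}\bbeta^{T}\bbeta$ with $\eta \geq 0$. The update before rescaling is
\begin{equation*}
G_{GEM}(\bbeta) = \argmin_{\bb \in \mathbb{R}^{p}} \Big[ \frac{1}{2}\bb^{T}\{ \bE(\bbeta) + \eta\bI_{p} \}\bb - \bb^{T}\bX^{T}\bS\bu + \frac{1}{2}(\bb - \bbeta)^{T}\bH(\bbeta)(\bb - \bbeta) \Big],
\end{equation*}
and $G_{GPX}(\bbeta)$ is the multiple of $G_{GEM}(\bbeta)$ that maximizes $\ell_{\eta}$. Since our proof never differentiates $\bE(\bbeta)$, it applies whenever $\bH$ is continuous.

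\begin{proposition} \label{prop:general}
Suppose that $\bH(\bbeta)$ is continuous and that $\ell_{\eta}$ has a maximizer $\bbeta^{*} \neq \mathbf{0}$. Then the conclusions of Theorem \ref{thm:rate} hold for $G_{GEM}$ and $G_{GPX}$, with $\bV$ replaced by $\bV(\bbeta^{*}) + \eta\bI_{p}$ and $\bE$ replaced by $\bE(\bbeta^{*}) + \bH(\bbeta^{*}) + \eta\bI_{p}$ throughout, including in the definition of $c$.
\end{proposition}

This covers their PX-MM algorithm, for which $\bH(\bbeta) = \kappa(\bbeta)\bX^{T}\bS\bX - \bE(\bbeta)$ and $\kappa(\bbeta)$ is the largest diagonal entry of $\mathbf{W}(\bbeta)$. It also covers their rescaled gradient method, for which $\bH(\bbeta) = \lambda_{\max}\{\bE(\bbeta)\}\bI_{p} - \bE(\bbeta)$. Both choices are continuous, although they need not be differentiable.

\section{Discussion} \label{sec:disc}

The comparison between PX-ECME and EM rests on two facts: the EM step is a preconditioned gradient step, and optimal rescaling projects the error. The latent variables and the expanded model play no part in the proof, and the logistic link enters only through (\ref{eq:gradient_form}) and (\ref{eq:order}). Proposition \ref{prop:size} also shows a limitation of the method, since rescaling cannot help much when EM has two or more comparably slow directions.

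Nothing is lost by excluding $\bbeta^{*} = \mathbf{0}$ from Theorem \ref{thm:rate}. In that case $\bX^{T}\bS\bu = \nabla\ell(\mathbf{0}) = \mathbf{0}$, and both algorithms reach $\bbeta^{*}$ in one step. Like the original theorem, our results concern local rates, and they do not address nonsmooth penalties such as the lasso.

\appendix

\section{Proof of Theorem 1} \label{app:theorem}

\noindent
\textbf{The Jacobians.} Since $\nabla\ell(\bbeta^{*}) = \mathbf{0}$, the fundamental theorem of calculus gives
\begin{equation}
\nabla\ell(\bbeta) = -\Vbar(\bbeta)(\bbeta - \bbeta^{*}), \qquad \textrm{where } \Vbar(\bbeta) = \int_{0}^{1} \bV\big( \bbeta^{*} + \tau(\bbeta - \bbeta^{*}) \big)\, d\tau.
\label{eq:score}
\end{equation}
The matrix $\Vbar(\bbeta)$ is positive definite and tends to $\bV$ as $\bbeta \to \bbeta^{*}$. By (\ref{eq:gradient_form}) and (\ref{eq:score}), the EM update $\bb = G_{EM}(\bbeta)$ satisfies
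\begin{equation}
\bb - \bbeta^{*} = \big\{ \bI_{p} - \bE(\bbeta)^{-1}\Vbar(\bbeta) \big\}(\bbeta - \bbeta^{*}).
\label{eq:em_error}
\end{equation}
In particular, $\bb \to \bbeta^{*} \neq \mathbf{0}$ as $\bbeta \to \bbeta^{*}$.

For $\bb \neq \mathbf{0}$, the slope $\bb^{T}\nabla\ell(\rho\bb)$ of $\rho \mapsto \ell(\rho\bb)$ is strictly decreasing, and for $\bb = \bbeta^{*}$ it vanishes at $\rho = 1$. Given $\varepsilon > 0$, it therefore changes sign between $1 - \varepsilon$ and $1 + \varepsilon$ for all $\bb$ close enough to $\bbeta^{*}$, and its zero is $h(\bb)$. Thus $\bgamma = G_{PX}(\bbeta) = h(\bb)\bb$ is well defined for $\bbeta$ near $\bbeta^{*}$, and $\bgamma \to \bbeta^{*}$ as $\bbeta \to \bbeta^{*}$.

By (\ref{eq:score}), the equation $\bb^{T}\nabla\ell(\bgamma) = 0$ reads $\bb^{T}\Vbar(\bgamma)(\bgamma - \bbeta^{*}) = 0$. The matrix $\bP$ below therefore fixes $\bgamma - \bbeta^{*}$. It also annihilates $\bgamma - \bb$, which is a multiple of $\bb$. Hence
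\begin{equation}
\bgamma - \bbeta^{*} = \bP(\bb - \bbeta^{*}), \qquad \textrm{where } \bP = \bI_{p} - \frac{\bb\bb^{T}\Vbar(\bgamma)}{\bb^{T}\Vbar(\bgamma)\bb}.
\label{eq:px_error}
\end{equation}
Equations (\ref{eq:em_error}) and (\ref{eq:px_error}) express each of $G_{EM}(\bbeta) - \bbeta^{*}$ and $G_{PX}(\bbeta) - \bbeta^{*}$ as a matrix times $\bbeta - \bbeta^{*}$, and these matrices converge as $\bbeta \to \bbeta^{*}$. By the definition of the derivative, their limits are the Jacobians:
\begin{equation}
\bJ_{EM} = \bI_{p} - \bE^{-1}\bV, \qquad \bJ_{PX} = \big\{ \bI_{p} - c^{-1}\bbeta^{*}(\bbeta^{*})^{T}\bV \big\}\bJ_{EM}.
\label{eq:factored}
\end{equation}
This is (\ref{eq:jacobian}), because $\bJ_{EM} = (\bV^{-1} - \bE^{-1})\bV^{T}$.

\bigskip

\noindent
\textbf{The eigenvalues.} Give $\mathbb{C}^{p}$ the inner product $\langle \ba, \bz \rangle = \ba^{\dagger}\bV\bz$, where $\dagger$ denotes the conjugate transpose. Since $\bV\bJ_{EM} = \bV - \bV\bE^{-1}\bV$ is real and symmetric, $\bJ_{EM}$ is self-adjoint. If $\bJ_{EM}\ba = \lambda\ba$ with $\ba \neq \mathbf{0}$, then $\bV\ba = (1 - \lambda)\bE\ba$, so $\lambda = 1 - \ba^{\dagger}\bV\ba/\ba^{\dagger}\bE\ba$ lies in $[0,1)$ by (\ref{eq:order}).

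Now let $\bJ_{PX}\bz = \nu\bz$ with $\bz \neq \mathbf{0}$ and $\nu \neq 0$. By (\ref{eq:factored}), the vector $\bJ_{PX}\bz$ is orthogonal to $\bbeta^{*}$, and hence so is $\bz$. Also by (\ref{eq:factored}), $\bJ_{PX}\bz$ differs from $\bJ_{EM}\bz$ by a multiple of $\bbeta^{*}$. Therefore
\begin{equation*}
\nu = \frac{\langle \bz, \bJ_{PX}\bz \rangle}{\langle \bz, \bz \rangle} = \frac{\langle \bz, \bJ_{EM}\bz \rangle}{\langle \bz, \bz \rangle}.
\end{equation*}
Expanding $\bz$ in an orthonormal eigenbasis of $\bJ_{EM}$ shows that the last quotient is a weighted average of the eigenvalues of $\bJ_{EM}$. Every eigenvalue of $\bJ_{PX}$, whether zero or not, thus lies in $[0, r_{EM}]$. \hfill $\square$

\section{Proof of Propositions 1 and 2} \label{app:props}

\noindent
\textbf{Proof of Proposition 1.} Let $\mathcal{Z} = \{ \bz \in \mathbb{R}^{p} : \langle \bbeta^{*}, \bz \rangle = 0 \}$. By (\ref{eq:factored}), $\bJ_{PX}$ maps $\mathbb{R}^{p}$ into $\mathcal{Z}$, so its eigenvalues are zero together with those of its restriction to $\mathcal{Z}$. For $\ba, \bz \in \mathcal{Z}$ we have $\langle \ba, \bJ_{PX}\bz \rangle = \langle \ba, \bJ_{EM}\bz \rangle$. The restriction is therefore self-adjoint, and its largest eigenvalue is the maximum in (\ref{eq:exact_rate}). The plane spanned by orthogonal eigenvectors of $\bJ_{EM}$ for $\lambda_{1}$ and $\lambda_{2}$ contains a nonzero vector of the hyperplane $\mathcal{Z}$, so this maximum is at least $\lambda_{2} \geq 0$. Finally, a Rayleigh quotient of $\bJ_{EM}$ equals $\lambda_{1}$ exactly at the eigenvectors for $\lambda_{1}$. \hfill $\square$

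\bigskip

\noindent
\textbf{Proof of Proposition 2.} Appendix \ref{app:theorem} uses only that $\bV(\bbeta) = -\nabla^{2}\ell(\bbeta)$ and $\bE(\bbeta)$ are continuous symmetric matrices satisfying (\ref{eq:gradient_form}) and (\ref{eq:order}), and that $\bbeta^{*}$ is a nonzero stationary point of $\ell$. Put $\tilde{\bE}(\bbeta) = \bE(\bbeta) + \bH(\bbeta) + \eta\bI_{p}$. The minimizer $\bb = G_{GEM}(\bbeta)$ solves $\tilde{\bE}(\bbeta)\bb = \bX^{T}\bS\bu + \bH(\bbeta)\bbeta$, and so
\begin{equation*}
\tilde{\bE}(\bbeta)(\bb - \bbeta) = \bX^{T}\bS\bu - \bE(\bbeta)\bbeta - \eta\bbeta = \nabla\ell_{\eta}(\bbeta).
\end{equation*}
Moreover, $\mathbf{0} \prec -\nabla^{2}\ell_{\eta}(\bbeta) = \bV(\bbeta) + \eta\bI_{p} \preceq \tilde{\bE}(\bbeta)$. These are (\ref{eq:gradient_form}) and (\ref{eq:order}) for $\ell_{\eta}$ and $\tilde{\bE}$. \hfill $\square$

\end{document}
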